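# Hedging over Parameters: A Short Proof of the Regret Bounds for Drifting Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheung, Simchi-Levi, and Zhu study $d$-dimensional linear bandits whose parameter drifts by a total of $B_T$ over $T$ rounds. They obtain dynamic regret $\widetilde O(d^{2/3}B_T^{1/3}T^{2/3})$ when $B_T$ is known, and pay a further $\widetilde O(d^{1/2}T^{3/4})$ when it is not. Their proof assumes that every action lies on one of $d$ orthogonal axes. We derive both bounds from one elementary lemma on multiplicative weights, applied twice. The argument needs no concentration inequality, no confidence set, and no orthogonality. Since the resulting policy keeps exponentially many weights, we also give short proofs for the two original algorithms, with their original assumption and parameters. All proofs are self-contained.

## 1. Introduction

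A decision-maker (DM) repeatedly chooses an action from a changing menu and sees the noisy reward of that action alone. Mean rewards are linear in a hidden parameter, which moves a total distance of at most $B_T$ during $T$ rounds. Her *dynamic regret* is her expected shortfall against the best action of each round.

The main result of Cheung, Simchi-Levi, and Zhu (2022, Theorems 3 and 4; hereafter CSZ) is that, for actions on orthogonal axes, she can guarantee dynamic regret

$$
\widetilde O\big(d^{2/3}B_T^{1/3}T^{2/3}\big)\ \text{ knowing }B_T,\qquad
\widetilde O\big(d^{2/3}B_T^{1/3}T^{2/3}+d^{1/2}T^{3/4}\big)\ \text{ otherwise.}\tag{1}
$$

Their proof tracks the parameter by regression on past data, and so must deal with three issues.

- *Drift:* old observations bias the regression. Orthogonality is used to control this bias.
- *Uncertainty:* confidence widths require a self-normalized martingale inequality and an elliptical potential lemma.
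- *Tuning:* an unknown budget requires a second bandit algorithm, with its own regret theorem and a tail bound on its inputs.

We avoid tracking the parameter. Each candidate parameter becomes an expert who recommends the action that would be best if that candidate were true. An expert near the true parameter loses little on every menu. Moreover, every expert's reward can be estimated without bias from the current round alone. Our contributions are as follows.

- We prove a regret bound for experts with linear rewards (Lemma 1), using only two moments of the rewards.
- Applied to candidate parameters, the lemma gives the first bound in (1). Applied again to candidate restart periods, it gives the second (Theorems 1 and 2). The menus may be arbitrary.
- CSZ state their result for two particular algorithms. We prove those statements too (Theorems 3 and 4), by scalar calculations.

Section 2 reviews the literature and Section 3 gives the model. Section 4 presents the lemma. Sections 5 and 6 treat known and unknown budgets, Section 7 treats the original algorithms, and Section 8 concludes. Complete proofs are in the appendix.

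## 2. Related Works

### 2.1. Stationary and Adversarial Bandits

Bandits with expert advice and the EXP3 and EXP4 algorithms are due to Auer et al. (2002). Our one-round estimator is that of Dani et al. (2007). It is usually kept bounded by forced exploration (Bubeck et al. 2012). The closest precedent for our experts is the linear EXP4 of Liu et al. (2023), which uses a net of greedy policies when the menus are i.i.d.

Our update combines two known devices. One is the quadratic $1+u+u^2/2$ from the mean estimator of Catoni (2012). The other is a variance bonus, as in Bartlett et al. (2008) and Zimmert and Lattimore (2022). Zhao et al. (2025) combine bonuses with clipping to handle heavy tails.

### 2.2. Bandits in Drifting Environments

Besbes et al. (2014) handled drift by restarting an adversarial algorithm, and Luo et al. (2018) analyzed a variant of EXP4 for drifting problems with finitely many actions. Remark 4 of CSZ notes that restarting gives (1) for linear bandits with a *fixed* menu.

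Regression can forget through windows (Cheung et al. 2019), discounting (Russac et al. 2019), or restarts (Zhao et al. 2020). Touati and Vincent (2020) and Zhao and Zhang (2021) found an error in the bias bound used in these works. Faury et al. (2021) introduced the orthogonality assumption that repairs it. The table gives the leading term of each bound.

| Work | Menus | Regret | Main tools |
|---|---|---|---|
| CSZ | orthogonal | $d^{2/3}B_T^{1/3}T^{2/3}$ | bias lemma, self-normalized bound, elliptical potential |
| Wei and Luo (2021), $B_T$ unknown | fixed | $dB_T^{1/3}T^{2/3}$ | linear UCB, multiscale tests |
| Wang et al. (2023, 2026) | arbitrary | $d^{3/4}B_T^{1/4}T^{3/4}$ | weighted versions of the tools of CSZ |
| Hu et al. (2026) | arbitrary | $d^{5/6}B_T^{1/3}T^{2/3}$ | corralling, log-determinant barrier, online regression |
| Theorem 1 | arbitrary | $d^{2/3}B_T^{1/3}T^{2/3}$ | Lemma 1 |

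### 2.3. Further Contrasts to Existing Works

Hu et al. (2026) also compare with a greedy policy on each block. They treat drift as misspecification, which multiplies the drift term by $\sqrt d$. We use the fact that each single round is exactly linear, so this factor does not arise. To our knowledge, the $d^{2/3}$ rate had not been established for arbitrary changing menus.

Greedy policies are discontinuous in their parameter, and competing with all of them on adversarial menus is in general impossible (Neu and Olkhovskaya 2020). A finite net suffices here because we compete only with a policy whose parameter is nearly correct.

## 3. Problem Formulation for Drifting Linear Bandits

### 3.1. Notation

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\|x\|_A=\sqrt{x^\top Ax}$, and $A^+$ for the pseudo-inverse. The notation $\widetilde O$ hides powers of $\ln T$ and dependence on the constants $L,S,R,\lambda>0$ below.

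### 3.2. Learning Protocol

We use the model of CSZ. Nonempty compact sets $D_t\subset\mathbb R^d$ and parameters $\theta_t$, $t\in[T]$, are fixed in advance. For all $x\in D_t$,

$$\|x\|\le L,\qquad \|\theta_t\|\le S,\qquad |\langle x,\theta_t\rangle|\le1 .$$

In round $t$ the DM sees $D_t$, picks $X_t\in D_t$, and observes $Y_t=\langle X_t,\theta_t\rangle+\eta_t$. The noises are independent and centered, with $\mathbf Ee^{\xi\eta_t}\le e^{\xi^2R^2/2}$ for all real $\xi$. In particular, $Y_t$ has conditional second moment at most $\sigma^2:=1+R^2$.

Let $x_t^*$ maximize $\langle x,\theta_t\rangle$ over $D_t$. For an interval $I\subseteq[T]$ and a policy started afresh at the beginning of $I$, put

$$B_I=\sum_{t,\,t+1\in I}\|\theta_{t+1}-\theta_t\|,\qquad
\mathcal R_I=\mathbf E\sum_{t\in I}\langle x_t^*-X_t,\theta_t\rangle .$$

The variation budget satisfies $B_T\ge B_{[T]}$, and the dynamic regret is $\mathcal R_T=\mathcal R_{[T]}$.

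CSZ let $B_T$ grow as a power of $T$; we assume only $B_T\ge1$. Since $\mathcal R_T\le2T$, the bounds (1) are trivial unless $T\ge4$ and $d^2B_T\le T$. We assume these inequalities whenever we tune parameters. They imply

$$d\sqrt T\le T,\qquad w^*:=(dT/B_T)^{2/3}\in[1,T].$$

## 4. Multiplicative Weights with Linear Rewards

Suppose $N$ experts start with weight $1$, and in round $t\in[n]$ the weight of expert $k$ is multiplied by $m_{t,k}>0$. Let $q_t$ be the normalized weights before this update. The final total weight is $N\prod_t\sum_jq_{t,j}m_{t,j}$, and no single weight exceeds it. Taking logarithms and using $\ln z\le z-1$, we get for every $k$

$$
\sum_{t=1}^n\ln m_{t,k}\le\ln N+\sum_{t=1}^n\sum_jq_{t,j}(m_{t,j}-1).\tag{2}
$$

We therefore want $\ln m$ to reflect each expert's reward, and the weighted average of $m-1$ to reflect the DM's reward. The following choice does both.

**Algorithm 1** ($N$ experts, $n$ rounds). Set $\alpha=1/(4\sigma\sqrt n)$. In round $t$:

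1. Receive a vector $x_{t,k}\in\mathbb R^d$ from each expert $k$, and set $\Sigma_t=\sum_kq_{t,k}x_{t,k}x_{t,k}^\top$.
2. Draw $k_t\sim q_t$, play $X_t=x_{t,k_t}$, and observe $Y_t$.
3. Multiply the weight of each expert $k$ by $m_{t,k}=1+u_{t,k}+\tfrac12u_{t,k}^2+v_{t,k}$, where
$$u_{t,k}=\alpha\,x_{t,k}^\top\Sigma_t^+X_tY_t,\qquad v_{t,k}=\alpha^2\sigma^2\,x_{t,k}^\top\Sigma_t^+x_{t,k}.$$

Every multiplier is at least $1/2$, so all weights stay positive.

**Lemma 1.** *Let $\sigma\ge1$, and let $x_{t,k},\theta_t\in\mathbb R^d$ be determined before the draw in round $t$, with $r_{t,k}:=\langle x_{t,k},\theta_t\rangle\in[-1,1]$. Suppose that, given the past and $k_t$, the reward $Y_t$ has mean $r_{t,k_t}$ and second moment at most $\sigma^2$. Then for every $k$, Algorithm 1 satisfies*

$$\mathbf E\sum_{t=1}^n(r_{t,k}-r_{t,k_t})\le\sigma(d+4\ln N)\sqrt n .$$

*Proof Sketch.* The estimate $u_{t,k}$ has mean $\alpha r_{t,k}$ and second moment at most $v_{t,k}$. The bonus ensures $\mathbf E\ln m_{t,k}\ge\alpha r_{t,k}$, however large $v_{t,k}$ is. The weighted average of the bonuses is at most $\alpha^2\sigma^2d$, and (2) finishes the argument. See Appendix A. ∎

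## 5. Restarted Weights: An Optimal Strategy with Known Variation Budgets

### 5.1. Design Intuition and Design Details

For $\phi\in\mathbb R^d$, let $x_t(\phi)$ maximize $\langle x,\phi\rangle$ over $D_t$. Since $\langle x_t^*-x_t(\phi),\phi\rangle\le0$,

$$
\langle x_t^*-x_t(\phi),\theta_t\rangle\le\langle x_t^*-x_t(\phi),\theta_t-\phi\rangle\le2L\|\theta_t-\phi\|.\tag{3}
$$

This inequality is all we need to handle drift.

Let $\Phi$ be a maximal $\varepsilon$-separated subset of the ball of radius $S$, with $\varepsilon=1/(LT)$. Every point of the ball is within $\varepsilon$ of $\Phi$. The open balls of radius $\varepsilon/2$ around points of $\Phi$ are disjoint, so comparing volumes gives $|\Phi|\le(1+2LST)^d$.

**Algorithm 2** (period $w$). Cut time into epochs of $w$ rounds, the last possibly shorter. In each epoch run Algorithm 1 afresh, with $n$ equal to the epoch's length. The experts are the points $\phi\in\Phi$, and expert $\phi$ recommends $x_t(\phi)$.

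### 5.2. Dynamic Regret Analysis

**Theorem 1.** *Let $\Lambda=1+4\ln(1+2LST)$ and $1\le w\le H\le T$. On any interval $I$ of at most $H$ rounds, Algorithm 2 satisfies*

$$\mathcal R_I\le2LwB_I+4\sigma\Lambda\,\frac{dH}{\sqrt w}.$$

*In particular, $\mathcal R_T=\widetilde O(wB_T+dT/\sqrt w)$. For $w=\lceil w^*\rceil$ this is $\widetilde O(d^{2/3}B_T^{1/3}T^{2/3})$.*

*Proof Sketch.* In each epoch, compare with the net point nearest to the epoch's first parameter. Inequality (3) bounds that expert's regret, and Lemma 1 bounds the DM's shortfall against it. See Appendix B. ∎

**Remark 1 (Optimality).** Theorem 1 of CSZ is a lower bound of order $d^{2/3}B_T^{1/3}T^{2/3}$ when the menu is the unit ball. Our theorem covers that menu, so it is optimal up to logarithms.

## 6. Bandit-over-Bandit: Adapting to the Unknown Variation Budget

### 6.1. Design Intuition and Design Details

We use the Bandit-over-Bandit scheme of CSZ, with their block length and grid:

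$$
H=\lfloor d\sqrt T\rfloor,\qquad\Delta=\lceil\ln H\rceil,\qquad w_j=\lfloor H^{j/\Delta}\rfloor\quad(0\le j\le\Delta).\tag{4}
$$

Choosing among $K=\Delta+1$ periods is itself a linear bandit, whose actions are the coordinate vectors $e_0,\dots,e_\Delta$ of $\mathbb R^K$. Algorithm 1 can therefore run the outer layer too.

**Algorithm 3.** Cut $[T]$ into $n=\lceil T/H\rceil$ blocks of $H$ rounds, the last possibly shorter. Run Algorithm 1 with one step per block, where expert $j$ always recommends $e_j$. When it draws $j_i$ for block $i$, run Algorithm 2 afresh on that block with period $w_{j_i}$. Report $Z_i/H$ as the reward, where $Z_i$ is the block's total reward.

### 6.2. Dynamic Regret Analysis

**Theorem 2.** *Algorithm 3, which does not use $B_T$, satisfies*

$$\mathcal R_T=\widetilde O\big(d^{2/3}B_T^{1/3}T^{2/3}+d^{1/2}T^{3/4}\big).$$

*Proof Sketch.* By Lemma 1, the DM loses $\widetilde O(\sqrt{HT})$ against any fixed period in the grid. Theorem 1 then applies to a period close to $\min\{w^*,H\}$. See Appendix C. ∎

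### 6.3. Further Remarks

**Remark 2 (Weaker Hypotheses).** The proofs of Theorems 1 and 2 use sub-Gaussianity only through $\mathbf E\eta_t^2\le R^2$. The proof of Theorem 1 also allows $D_t$ to depend on the past.

**Remark 3 (Computation).** Algorithm 2 stores up to $(1+2LST)^d$ weights, so it is polynomial only for fixed $d$. The algorithms of the next section do not have this cost.

## 7. Extension to the Original Algorithms

In this section only, we impose the geometric hypothesis of CSZ.

**Assumption 1.** There is an orthonormal basis such that every action in every $D_t$ is a multiple of a basis vector.

### 7.1. Sliding Window UCB

Fix a window $w$ and a regularizer $\lambda$. Put $\kappa=1+wL^2/\lambda$ and $\beta=R\sqrt{d\ln(\kappa T)}+\sqrt\lambda S$. This is the radius of CSZ at their confidence level $\delta=1/T$. With $s$ ranging over the last $w$ rounds before $t$ (fewer at the start), their SW-UCB algorithm sets

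$$V_{t-1}=\lambda I_d+\sum_sX_sX_s^\top,\qquad\hat\theta_t=V_{t-1}^{-1}\sum_sX_sY_s,$$

and plays a maximizer of $\langle x,\hat\theta_t\rangle+\beta\|x\|_{V_{t-1}^{-1}}$ over $D_t$.

**Theorem 3 (Theorem 3 of CSZ).** *Let Assumption 1 hold and $1\le w\le H\le T$. On any interval $I$ of at most $H$ rounds, SW-UCB satisfies*

$$\mathcal R_I\le2LwB_I+4(\beta+1)H\sqrt{\frac{d\log_2\kappa}{w}}+\frac{2dH}{\sqrt T}
=\widetilde O\Big(wB_I+\frac{dH}{\sqrt w}\Big).$$

*Hence $\mathcal R_T=\widetilde O(wB_T+dT/\sqrt w)$. This is $\widetilde O(d^{2/3}B_T^{1/3}T^{2/3})$ for $w=\Theta(w^*)$, and $\widetilde O(d^{2/3}B_TT^{2/3})$ for $w=\Theta((dT)^{2/3})$.*

*Proof Sketch.* We keep the optimism argument of Abbasi-Yadkori et al. (2011) and CSZ, but run it one coordinate at a time. The bias is then a weighted average, the noise needs one Gaussian integral, and the widths telescope. See Appendix D. ∎

### 7.2. The EXP3 Outer Layer

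The BOB algorithm of CSZ uses the blocks and grid (4), and restarts SW-UCB with window $w_{j_i}$ in block $i$. Set

$$\gamma=\min\Big\{1,\sqrt{\tfrac{K\ln K}{(e-1)n}}\Big\},\qquad Q=2H+4R\sqrt{H\ln(T/\sqrt H)}.$$

Starting from unit weights, with normalized weights $q_i$, it draws $j_i$ from $p_{i,j}=(1-\gamma)q_{i,j}+\gamma/K$. It then multiplies the drawn index's weight by $\exp\big(\gamma G_i/(Kp_{i,j_i})\big)$, where $G_i=\frac12+Z_i/Q$.

**Theorem 4 (Theorem 4 of CSZ).** *Under Assumption 1, BOB satisfies*

$$\mathcal R_T=\widetilde O\big(d^{2/3}B_T^{1/3}T^{2/3}+d^{1/2}T^{3/4}\big).$$

*Proof Sketch.* We apply (2) as in the EXP3 analysis of Auer et al. (2002). The moment bound $\mathbf Ee^{|G_i|}\le6$ replaces boundedness of the rewards, so no truncation is needed. The rest is the proof of Theorem 2. See Appendix E. ∎

## 8. Conclusion

Both rates in (1) follow from Lemma 1 and inequality (3), for arbitrary menus and noise of bounded variance. The guarantees for SW-UCB and BOB themselves need only scalar arguments. We do not know whether the $d^{2/3}$ rate for arbitrary changing menus can be attained in time polynomial in $d$.

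## Appendix. Proofs

### A. Proof of Lemma 1

Condition on the past and drop the index $t$. All $q_k$ are positive, so every $x_k$ lies in the range of $\Sigma$. Since $\mathbf E[XY]=\Sigma\theta$ and $\mathbf E[Y^2XX^\top]\preceq\sigma^2\Sigma$,

$$\mathbf Eu_k=\alpha r_k,\qquad\mathbf Eu_k^2\le v_k,\qquad
\sum_kq_kv_k=\alpha^2\sigma^2\operatorname{tr}(\Sigma^+\Sigma)\le\alpha^2\sigma^2d .$$

It follows that

$$\mathbf E\sum_jq_j(m_j-1)\le\alpha\sum_jq_jr_j+\tfrac32\alpha^2\sigma^2d.\tag{5}$$

Now fix $k$ and drop that index too. By the difference of two squares,

$$m\,\big(1-u+\tfrac12u^2+v\big)=(1+v)^2+vu^2+\tfrac14u^4\ge1+2v .$$

Therefore

$$\mathbf E\frac1m\le\frac{1-\alpha r+\frac32v}{1+2v}\le1-\alpha r,$$

where the last step uses $\alpha r\le\frac14$. As $\ln m\ge1-1/m$, we obtain

$$\mathbf E\ln m\ge\alpha r.\tag{6}$$

Take expectations in (2), which is legitimate because every term is bounded below. Inserting (5) and (6) and dividing by $\alpha$ gives

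$$\mathbf E\sum_t(r_{t,k}-r_{t,k_t})\le\frac{\ln N}\alpha+\tfrac32\alpha\sigma^2dn=\sigma\big(4\ln N+\tfrac38d\big)\sqrt n.\qquad∎$$

### B. Proof of Theorem 1

For an epoch $E$, choose $\phi\in\Phi$ within $\varepsilon$ of its first parameter. Then $\|\theta_t-\phi\|\le B_E+\varepsilon$ for all $t\in E$. Also $d+4\ln|\Phi|\le d\Lambda$. Adding (3) over the epoch to the bound of Lemma 1 gives

$$\mathcal R_E\le2LwB_E+2|E|/T+\sigma\Lambda d\sqrt w .$$

There are at most $2H/w$ epochs, and $\sum_EB_E\le B_I$. Hence $\mathcal R_I\le2LwB_I+2+2\sigma\Lambda dH/\sqrt w$. The last term is at least $2$, which gives the stated bound. For the remaining claims, take $I=[T]$ and $H=T$. ∎

### C. Proof of Theorem 2

The environment is fixed in advance and each block starts afresh. Thus, given the past and $j_i=j$, the mean of $Z_i$ is a deterministic number $z_{i,j}\in[-H,H]$. For every $j$,

$$
\mathcal R_T=\Big(\sum_{t=1}^T\langle x_t^*,\theta_t\rangle-\sum_{i=1}^nz_{i,j}\Big)+\mathbf E\sum_{i=1}^n(z_{i,j}-z_{i,j_i}).\tag{7}
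$$

By Cauchy–Schwarz, $Z_i/H$ has conditional second moment at most $\sigma^2$. Apply Lemma 1 in dimension $K$, with parameter vectors $(z_{i,j}/H)_j$. Since $n\le2T/H$,

$$
\mathbf E\sum_i(z_{i,j}-z_{i,j_i})\le H\sigma(K+4\ln K)\sqrt n=\widetilde O(\sqrt{HT}).\tag{8}
$$

The first term in (7) is the regret of using $w_j$ in every block. By Theorem 1, summed over blocks, it is $\widetilde O(w_jB_T+dT/\sqrt{w_j})$.

Let $\bar w=\min\{w^*,H\}$. Since $H^{1/\Delta}\le e$, some $j$ satisfies $\bar w/(2e)\le w_j\le\bar w$. For this $j$,

$$\mathcal R_T=\widetilde O\Big(w^*B_T+\frac{dT}{\sqrt{w^*}}+\frac{dT}{\sqrt H}+\sqrt{HT}\Big).$$

The first two terms each equal $d^{2/3}B_T^{1/3}T^{2/3}$, and the last two are $O(d^{1/2}T^{3/4})$. ∎

### D. Proof of Theorem 3

Use the coordinates of Assumption 1. Fix a round $t$ and a coordinate $\ell$. With $s$ ranging over the window, put

$$A=\lambda+\sum_sX_{s,\ell}^2,\qquad M=\sum_s\eta_sX_{s,\ell},\qquad b_t=\sum_s\|\theta_{s+1}-\theta_s\|.$$

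Each action has at most one nonzero coordinate, so $V_{t-1}$ is diagonal and

$$
|\hat\theta_{t,\ell}-\theta_{t,\ell}|
=\frac1A\Big|\sum_sX_{s,\ell}^2(\theta_{s,\ell}-\theta_{t,\ell})-\lambda\theta_{t,\ell}+M\Big|
\le b_t+\frac{\sqrt\lambda S}{\sqrt A}+\frac{|M|}A.\tag{9}
$$

We bound $M$ by the method of mixtures (see de la Peña et al. 2004). Conditioning on one round at a time gives $\mathbf E\exp\big(\xi M/R-\xi^2(A-\lambda)/2\big)\le1$ for every real $\xi$. Averaging over $\xi\sim N(0,1/\lambda)$ yields

$$\mathbf E\Big[\sqrt{\lambda/A}\;e^{M^2/(2R^2A)}\Big]\le1 .$$

Since $A\le\lambda\kappa$, Markov's inequality gives

$$\Pr\big(M^2>R^2Ad\ln(\kappa T)\big)\le\sqrt\kappa\,(\kappa T)^{-d/2}\le T^{-1/2}.$$

By (9) and a union bound over $\ell$, with probability at least $1-d/\sqrt T$,

$$|\langle x,\hat\theta_t-\theta_t\rangle|\le Lb_t+\beta\|x\|_{V_{t-1}^{-1}}\qquad\text{for all }x\in D_t .$$

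Apply this to $x_t^*$ and $X_t$, and use the selection rule. The regret in round $t$ is then at most $2Lb_t+2\beta y_t$, where $y_t=\|X_t\|_{V_{t-1}^{-1}}$. It is always at most $2$, so

$$
\mathbf E\langle x_t^*-X_t,\theta_t\rangle\le2Lb_t+2(\beta+1)\,\mathbf E\min\{1,y_t\}+2d/\sqrt T.\tag{10}
$$

Each increment of the parameter occurs in at most $w$ windows, so $\sum_tb_t\le wB_I$.

Finally, cut $I$ into at most $2H/w$ intervals $E$ of at most $w$ rounds. The window of $t\in E$ contains all earlier rounds of $E$. Thus, if $X_t$ lies on axis $\ell$,

$$1+y_t^2\le\frac{\lambda+\sum_{s\in E,\,s\le t}X_{s,\ell}^2}{\lambda+\sum_{s\in E,\,s<t}X_{s,\ell}^2}.$$

These ratios telescope on each axis, giving $\prod_{t\in E}(1+y_t^2)\le\kappa^d$. By $\min\{1,y^2\}\le\log_2(1+y^2)$ and Cauchy–Schwarz,

$$\sum_{t\in E}\min\{1,y_t\}\le\sqrt{wd\log_2\kappa}.$$

Summing (10) over $I$ proves the bound. The remaining claims follow with $I=[T]$ and $H=T$. ∎

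### E. Proof of Theorem 4

Appendix C applies with Theorem 3 in place of Theorem 1, provided the left side of (8) is again $\widetilde O(\sqrt{HT})$. Put $g_{i,j}=\frac12+z_{i,j}/Q\in[0,1]$. Since $Q\gamma n\le Q\sqrt{nK\ln K}=\widetilde O(\sqrt{HT})$, it suffices to prove

$$\mathbf E\sum_i(g_{i,j}-g_{i,j_i})\le15\gamma n.\tag{11}$$

This is trivial if $\gamma>\frac12$, so assume $\gamma\le\frac12$.

Condition on the earlier blocks and drop the index $i$. We have $|G|\le1+|\sum_t\eta_t|/Q$, where the sum is over the block. Also $Q^2\ge10R^2H$, because $T/\sqrt H\ge2$. Hence, whichever index is drawn,

$$\mathbf Ee^{|G|}\le2e^{1+HR^2/(2Q^2)}\le6 .$$

The multiplier $m_j$ is $e^{a_jG}$ if $j$ is drawn and $1$ otherwise, where $a_j=\gamma/(Kp_j)\le1$. The power series gives $e^{a_jG}-1\le a_jG+a_j^2e^{|G|}$. Therefore

$$\mathbf E\ln m_j=\frac\gamma Kg_j,\qquad\mathbf E(m_j-1)\le\frac\gamma K(g_j+6a_j).$$

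From $p_j\ge(1-\gamma)q_j$ we get $\sum_jq_ja_j\le2\gamma$ and $\sum_jq_jg_j\le\sum_jp_jg_j+\gamma$. Taking expectations in (2) now bounds the left side of (11) by

$$\frac{K\ln K}\gamma+13\gamma n=(e+12)\gamma n\le15\gamma n.\qquad∎$$
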